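# THE WORST-CASE VALUE OF AN INITIAL GUESS FOR MATRIX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much an approximation of $f(A)\boldsymbol b$ with error $\delta$ helps in computing a better one. Cost is the number of products with $A$ in exact arithmetic. Error is the worst case over matrices of all orders whose field of values lies in a given compact convex set, not a single point, near which $f$ is analytic. We show that a Horner scheme in $\boldsymbol b$ and the guess is optimal among all adaptive randomized algorithms, up to a factor 5 in the error, and that self-correcting iterations exist only for rational $f$. For Markov functions whose density is locally bounded below on the negative real axis, including the square root and the logarithm, and for sets symmetric about the real axis which avoid the cut, we find the exact convergence factor for every geometric accuracy of the guess. For $\exp(\tau\lambda)$ with fixed $\tau\ne0$ and $\delta\le1$, the optimal error after a large number $k$ of products is $\min\{\delta,\sqrt\delta/k!\}$ up to a factor $C^k$.

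**Key words.** Matrix function, initial guess, iterative refinement, restarted Krylov subspace method, matrix-vector complexity, Faber polynomials, harmonic measure

**AMS subject classifications.** 65F60, 65F10, 65Y20, 30E10

## 1. Introduction.

The method of steepest descent for $A\boldsymbol x=\boldsymbol b$ can be started from any vector, and every correct digit of that vector shortens the computation. Its generalization to $f(A)\boldsymbol b$ by Afanasjew, Eiermann, Ernst and Güttel [1] lacks this property. It starts from zero, and it can be continued only if the last basis vector and all earlier interpolation nodes are kept. The restarted Arnoldi method [8] likewise depends on its history. We ask whether this is a feature of these algorithms or of the problem:

1. For which $f$ is there an iteration, with bounded cost per step, that contracts the error of an arbitrary approximation?
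2. If there is none, how much work does an approximation of given accuracy save?

We fix a compact convex set $\Omega\subset\mathbb C$ with more than one point and a function $f$ analytic near $\Omega$. Data $(A,\boldsymbol b,\boldsymbol x_0)$, of any dimension, are *admissible* if

$$W(A)\subset\Omega,\qquad \|\boldsymbol b\|=1,\qquad \|f(A)\boldsymbol b-\boldsymbol x_0\|\le\delta ,$$

where $W(A)$ is the field of values. For a real interval $\Omega$, these are the Hermitian problems with spectrum in $\Omega$.

An algorithm knows $f,\Omega,\delta,\boldsymbol b,\boldsymbol x_0$ and works in exact arithmetic. It accesses $A$ only through $k$ products $A\boldsymbol y$, where the vectors $\boldsymbol y$ may be chosen adaptively and at random. Let $\mathcal E_k(\delta)$ be the infimum of the errors that such an algorithm can guarantee, with probability at least $1/2$, for all admissible data. We set

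$$N(\delta,\varepsilon):=\min\{k:\mathcal E_k(\delta)\le\varepsilon\}.$$

The value $\delta=\infty$ means that no guess is available. A guess with a fraction $\theta\in[0,1)$ of the required digits then has the relative cost

$$\operatorname{cost}(\theta):=\lim_{\varepsilon\to0}\frac{N(\varepsilon^\theta,\varepsilon)}{N(\infty,\varepsilon)} .$$

For positive definite linear systems, $\operatorname{cost}(\theta)=1-\theta$.

Earlier work replaces the missing residual equation by additional information. The restarts in [1, 8, 9] use an error function determined by the preceding cycles. The Richardson iteration of Botchev, Grimm and Hochbruck [3] for the exponential corrects an approximate trajectory of a differential equation rather than a single vector. Lower bounds on the number of products go back to Nemirovsky, see [13], and have been extended to randomized algorithms in [4, 5, 7]. They reduce the problem to the approximation of one function by one polynomial and do not cover a guess correlated with $f(A)\boldsymbol b$. We know of no published determination of $\operatorname{cost}(\theta)$, $0<\theta<1$, for a function with a branch cut or for the exponential.

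In Section 2 we reduce $\mathcal E_k(\delta)$ to an extremal problem for two polynomials. This answers the first question: $f$ must be rational.

Sections 3 and 4 answer the second question for Markov functions with a density locally bounded below on the cut $(-\infty,0)$, when $\Omega$ is symmetric about the real axis and avoids $(-\infty,0]$. Our main result, Theorem 4.1, gives $\lim\mathcal E_k(e^{-ak})^{1/k}$ for every $a\ge0$, together with an algorithm attaining it. For example, take $A^{-1/2}\boldsymbol b$ with $A$ positive definite and the condition number tending to infinity. Supplying the second half of the digits then costs 73% of a computation from scratch, and supplying the last tenth costs 46%.

In Section 5 we show that $\operatorname{cost}(\theta)=1-\theta/2$ for $\exp(\tau\lambda)$ with fixed $\tau\neq0$. For $\exp(i\tau\lambda)$ on $[-1,1]$, with fixed tolerances and $\tau\to\infty$, a guess saves nothing to leading order.

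Several of our tools are borrowed. The use of Faber series for Markov functions on the field of values follows Beckermann and Reichel [2]. The condenser formed by $\Omega$ and the cut is familiar from Gonchar's work on rational approximation [11]. For $f(\lambda)=\lambda^{-1/2}$ on an interval, the substitution $\lambda=x^2$ turns our extremal problem into the approximation of a step function on two intervals, a type of problem studied by Fuchs [10], here with exponentially unequal tolerances.

## 2. Optimal refinement and a scalar extremal problem.

Let $\mathcal P_k$ denote the polynomials of degree at most $k$, and $\|\cdot\|_\Omega$ the maximum norm on $\Omega$. For $u,w\in\mathcal P_k$ with coefficients $u_j,w_j$, Horner's rule evaluates

$$\boldsymbol x=u(A)\boldsymbol x_0+w(A)\boldsymbol b=\sum_{j=0}^kA^j(u_j\boldsymbol x_0+w_j\boldsymbol b) \tag{2.1}$$

with $k$ products and a fixed number of stored vectors. With $\boldsymbol e:=f(A)\boldsymbol b-\boldsymbol x_0$, the error is

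$$f(A)\boldsymbol b-\boldsymbol x=R(A)\boldsymbol b+u(A)\boldsymbol e,\qquad R:=(1-u)f-w. \tag{2.2}$$

This suggests the definition

$$E_k(\delta):=\min_{u,w\in\mathcal P_k}\max\{\|R\|_\Omega,\ \delta\|u\|_\Omega\}, \tag{2.3}$$

where $u=0$ if $\delta=\infty$. Clearly $E_k(\delta)\le\delta$. Moreover, $E_k(\delta)$ is nondecreasing and $E_k(\delta)/\delta$ is nonincreasing in $\delta$.

**THEOREM 2.1.** *For all $k\ge0$ and $0<\delta\le\infty$,*

$$E_k(\delta)\le\mathcal E_k(\delta)\le5E_k(\delta).$$

*The upper bound is achieved by (2.1). The lower bound holds even for normal matrices.*

*Proof.* Crouzeix and Palencia [6] proved that $\|g(A)\|\le(1+\sqrt2)\|g\|_{W(A)}$ for $g$ analytic near $W(A)$. Together with (2.2), this gives the upper bound.

For the lower bound, assume $E:=E_k(\delta)>0$. Problem (2.3) is a linear Chebyshev problem on two disjoint copies of $\Omega$, with error function $R$ on the first and $\delta u$ on the second. A best uniform approximation from a finite-dimensional space is also a weighted least squares approximation on finitely many of its extremal points [15]. Hence there are points $\lambda_i,\lambda_i'\in\Omega$ and positive weights $\omega_i,\omega_i'$ with total sum one such that

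$$\sum_i\omega_i|R(\lambda_i)|^2+\delta^2\sum_i\omega_i'|u(\lambda_i')|^2\ge E^2\qquad\text{for all }u,w\in\mathcal P_k .$$

Let $A_0$ be diagonal, with entries $\lambda_i$, $\lambda_i'$ and one further point of $\Omega$. Give $\boldsymbol b$ the entries $\sqrt{\omega_i}$ in the first group, zeros in the second, and a last entry making $\|\boldsymbol b\|=1$. Give $\boldsymbol e$ the entries $\delta\sqrt{\omega_i'}$ in the second group and zeros elsewhere, and put $\boldsymbol x_0=f(A_0)\boldsymbol b-\boldsymbol e$. If $\delta=\infty$, omit the second group and take $\boldsymbol x_0=\boldsymbol 0$. By (2.2), the space $\mathcal K$ of all vectors (2.1) has distance at least $E$ from $f(A_0)\boldsymbol b$.

We hide this example by a random rotation, following the idea of the block Krylov reduction in [5]. Let $B$ be the direct sum of $M$ copies of $A_0$, with $\boldsymbol b$ and $\boldsymbol x_0$ placed in the first copy. Run any algorithm on $(UBU^H,U\boldsymbol b,U\boldsymbol x_0)$, where $U$ is a Haar distributed unitary matrix. We condition on the random choices of the algorithm and reveal $U$ on an increasing sequence of subspaces, beginning with $S_0=\operatorname{span}\{\boldsymbol b,\boldsymbol x_0\}$.

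Suppose that $U$ has been revealed on $S_{j-1}$ and that this determines the first $j-1$ answers, hence the next query $\boldsymbol y$. Conditionally, $U$ is a uniformly distributed isometry from $S_{j-1}^\perp$ onto $(US_{j-1})^\perp$. The component of $U^H\boldsymbol y$ in $S_{j-1}^\perp$ is therefore zero or has a uniformly distributed direction. We can thus realize it using a standard Gaussian vector $\boldsymbol g_j$, independent of the past, so that

$$U^H\boldsymbol y\in S':=S_{j-1}+\operatorname{span}\{\boldsymbol g_j\}.$$

Revealing $U$ on $S_j:=S'+BS'$ determines the answer and continues the induction.

Treating the output $\boldsymbol x$ as query number $k+1$, we obtain $U^H\boldsymbol x\in\mathcal K+\mathcal G$, where $\mathcal G$ is the $B$-invariant subspace generated by $\boldsymbol g_1,\dots,\boldsymbol g_{k+1}$. This is a direct sum of uniformly distributed subspaces of dimension at most $k+1$, one in each eigenspace of $B$. The eigenspaces have dimension at least $M$. The projection of a fixed unit vector onto $\mathcal G$ therefore has mean square at most $(k+1)/M$.

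Consequently the norm $\chi$ of this projection, restricted to the first copy, tends to zero in probability as $M\to\infty$. Since $f(B)\boldsymbol b$ and $\mathcal K$ lie in that copy, the error is at least $E\sqrt{1-\chi^2}$. The probability of achieving any fixed error below $E$, averaged over $U$, thus tends to zero. For large $M$ it is below $1/2$ for some $U$. □

**COROLLARY 2.2.** *There is a $k$ such that $\mathcal E_k(\delta)\le\delta/2$ for all sufficiently small $\delta$ if and only if $f$ agrees on $\Omega$ with a rational function.*

*Proof.* If such a $k$ exists, the minimizers in (2.3) satisfy $\|u\|_\Omega\le1/2$ and $\|R\|_\Omega\le\delta/2$. They stay bounded as $\delta\to0$, and a limit point satisfies $f=w/(1-u)$.

Conversely, let $f=p_1/p_2$, where $p_2$ has no zero in $\Omega$. Runge's theorem gives a polynomial $p$ with $\|1-pp_2\|_\Omega\le1/10$. For $u=1-pp_2$ and $w=pp_1$ we have $R=0$, and Theorem 2.1 applies. □

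For nonrational $f$, therefore, no iteration with bounded cost per step reduces every initial error by a factor $C\vartheta^j$ in $j$ steps, with $C$ and $\vartheta<1$ uniform over the admissible data.

## 3. Markov functions and a regularized Hankel problem.

In this section and the next, $\Omega$ is symmetric about the real axis and disjoint from $(-\infty,0]$, and

$$\pm f(\lambda)=\text{const}+\int_{[0,\infty)}\Big(\frac1{\lambda+s}-\frac1{1+s}\Big)\,d\mu(s),\qquad\int\frac{d\mu(s)}{(1+s)^2}<\infty. \tag{3.1}$$

We assume that the positive measure $\mu$ dominates a positive multiple of Lebesgue measure on each compact subinterval of $(0,\infty)$. Examples are $\log\lambda$ and $\lambda^\alpha$ with $0<|\alpha|<1$. The sign does not affect $E_k$, so we take it to be positive.

Let $\psi$ map the unit disk $\mathbb D$ conformally onto the exterior of $\Omega$, with a pole of negative residue at $0$. By symmetry, $\psi$ increases on $(0,1)$ from $-\infty$ to $\min(\Omega\cap\mathbb R)$. Define $q\in(0,1)$ and $\kappa>1$ by

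$$\psi(q)=0,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

For $\Omega=[\lambda_{\min},\lambda_{\max}]$ this gives $\kappa=\lambda_{\max}/\lambda_{\min}$.

The Faber polynomials $F_j$ of $\Omega$ have real coefficients and satisfy

$$F_j(\psi(z))=z^{-j}+O(z),\qquad \frac{z\psi'(z)}{\lambda-\psi(z)}=\sum_{j\ge0}F_j(\lambda)z^j,\qquad\|F_j\|_\Omega\le2, \tag{3.2}$$

where the last inequality uses convexity [12]. A function $g$ analytic near $\Omega$ is the sum of its Faber series. Its Faber coefficients are Fourier coefficients of $g\circ\psi$, so their $\ell^2$ norm is at most $\|g\|_\Omega$.

We identify functions in the Hardy space $\mathcal H^2$ of $\mathbb D$ with their coefficient sequences in $\ell^2$. For $p\in\mathcal P_k$, put $\widehat p(z):=z^kp(\psi(z))$. The first $k+1$ coefficients of $\widehat p$ are the Faber coefficients of $p$ in reverse order. Hence

$$\|\widehat p\|\le\sup_{\mathbb D}|\widehat p|=\|p\|_\Omega\le2\sqrt{k+1}\,\|\widehat p\|. \tag{3.3}$$

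Substitute $s=-\psi(t)$ and set $d\nu(t)=d\mu(s)/\psi'(t)$. This is a positive measure on $(0,q]$. It is finite because $\psi'(t)$ is comparable to $(1+s)^2$. Its moments define the bounded positive semidefinite Hankel operator

$$(Hp)_j:=\int t^jp(t)\,d\nu(t),\qquad\langle Hp,p\rangle=\int|p|^2d\nu,\qquad p\in\mathcal H^2.$$

**LEMMA 3.1.** *If $D\in\mathcal P_k$ and $j\ge0$, the Faber coefficient of $Df$ with index $k+1+j$ is $(H\widehat D)_j$.*

*Proof.* Modulo $\mathcal P_k$, the product of $D$ and the integrand in (3.1) is $D(-s)/(\lambda+s)$. By (3.2), its coefficient with index $k+1+j$ is $D(\psi(t))t^{k+j}/\psi'(t)$. We may integrate this identity because (3.1) converges uniformly near $\Omega$. □

Replacing the maximum norms in (2.3) by $\ell^2$ norms now leads to Tikhonov regularization, with parameter $\delta$.

---

**Algorithm 1:** Refinement of an initial guess with $k$ products.

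Given: $f,\Omega,\delta,k$ and $A,\boldsymbol b,\boldsymbol x_0$

1. Find the real polynomial $u\in\mathcal P_k$ minimizing $\|H(z^k-\widehat u)\|^2+\delta^2\|\widehat u\|^2$.
2. Let $w$ be the Faber series of $(1-u)f$, truncated after degree $k$.
3. Evaluate (2.1).

---

The first step is a linear least squares problem with $k+1$ unknowns which does not involve $A$.

Our analysis rests on one inequality, which yields both the upper and the lower bound. Let $h$ be the harmonic measure of the slit $[0,q]$ in $\mathbb D$. Thus $h$ is harmonic in $\mathbb D\setminus[0,q]$, equals one on the slit and vanishes on the unit circle. For the potential theory used below, see [14].

**LEMMA 3.2.** *Let $q<\rho<1$ and $h(\rho)<\beta<1$. There is a constant $C$ such that, for all $p\in\mathcal H^2$ and $k\ge0$,*

$$\Big(\sum_{j\ge k}|(Hp)_j|^2\Big)^{1/2}\le C\rho^k\,\langle Hp,p\rangle^{\beta/2}\,\|Hp\|^{1-\beta}.$$

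*Proof.* Put $X=\langle Hp,p\rangle^{1/2}$ and $Y=\|Hp\|$, and assume $Y>0$. The Cauchy–Schwarz inequality gives $|(Hp)_j|\le Cq^jX$, so $Y\le CX$.

The function $h$ is the Green potential of a positive measure on $[0,q]$. For $t\in[0,q]$,

$$\Big|\frac{1-tz}{z-t}\Big|^2=1+\frac{(1-t^2)(1-|z|^2)}{|z-t|^2},$$

which on $|z|=\rho$ is largest at $z=\rho$. Hence $h(z)\le h(\rho)$ on that circle. The circle therefore lies in the ring $V:=\{z\in\mathbb D:h(z)<h(\rho)/\beta\}$. At its points, the inner boundary of $V$ has harmonic measure $\omega=\beta h(z)/h(\rho)\le\beta$.

The Cauchy transform

$$g(z):=\int\frac{p(t)}{z-t}\,d\nu(t)$$

is analytic off $[0,q]$ and equals $\sum_j(Hp)_jz^{-j-1}$ for $|z|>q$. On the inner boundary of $V$ we have $|g|\le CX$. On the unit circle we use $\log|g|\le\log Y+|g|/Y$ and the fact that the mean of $|g|$ is at most $Y$. There the harmonic measure of $V$, seen from $|z|=\rho$, is dominated by that of $\mathbb D$, hence by a constant times arc length.

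Subharmonicity now gives, for $|z|=\rho$,

$$\log|g(z)|\le\omega\log X+(1-\omega)\log Y+C\le\beta\log X+(1-\beta)\log Y+C',$$

where the last step uses $Y\le CX$. Cauchy's estimate yields $|(Hp)_j|\le C\rho^jX^\beta Y^{1-\beta}$, and we sum over $j\ge k$. □

## 4. The convergence factor for Markov functions.

Define

$$dm(x):=\frac{dx}{\sqrt{(1-x^2)(\kappa-x^2)}},\qquad a_*:=4\int_0^1dm(x),$$

$$\Gamma(a):=\frac a2+2\int_0^1\max\Big\{x,\frac a{a_*}\Big\}\,dm(x),\qquad a\ge0. \tag{4.1}$$

The function $\Gamma$ is continuous, with slope between $1/2$ and $1$. It satisfies $\Gamma(0)=\log(1/q)$, and $\Gamma(a)=a$ for $a\ge a_*$.

**THEOREM 4.1.** *Let $\Omega$ be symmetric about the real axis and disjoint from $(-\infty,0]$. Let $f$ have the form (3.1), with $\mu$ bounded below by a positive multiple of Lebesgue measure on each compact subinterval of $(0,\infty)$. If $\delta_k^{1/k}\to e^{-a}$ with $0\le a<\infty$, then*

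$$\lim_{k\to\infty}\mathcal E_k(\delta_k)^{1/k}=e^{-\Gamma(a)} .$$

*Algorithm 1 attains this factor.*

The factor is independent of $\mu$ and depends on $\Omega$ only through $q$. We divide the proof into three lemmas. Write $\gamma(a):=\Gamma(a)-a$.

**LEMMA 4.2.** *For $a\ge0$,*

$$\gamma(a)=\max_{q\le t\le1}\Big[\log\frac1t-\frac a2h(t)\Big].$$

*If $0<a<a_*$, the maximum is positive and is attained in $(q,1)$.*

*Proof.* Both sides depend on $\Omega$ only through $q$, so we may take $\Omega=[1,\kappa]$. Then

$$\psi(z)=\frac{\kappa+1}2-\frac{\kappa-1}4\Big(z+\frac1z\Big).$$

In the variable $\lambda=\psi(z)$, the function $h$ equals one on $(-\infty,0]$ and zero on $[1,\kappa]$. By symmetry, its normal derivative vanishes on the other two real intervals.

A primitive of $[\lambda(1-\lambda)(\kappa-\lambda)]^{-1/2}$ maps the upper half-plane onto a rectangle whose sides correspond to these four intervals. On this rectangle $h$ is affine. Writing $\psi(t)=\xi^2$ with $0\le\xi\le1$, we obtain

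$$h(t)=\frac4{a_*}\int_\xi^1dm(x),\qquad\log\frac1t=\int_{\xi^2}^1\frac{d\lambda}{\sqrt{(1-\lambda)(\kappa-\lambda)}}=2\int_\xi^1x\,dm(x).$$

The bracket in the lemma thus equals $2\int_\xi^1(x-a/a_*)\,dm(x)$. It is largest at $\xi=\min\{1,a/a_*\}$, where its value is $\Gamma(a)-a$. □

**LEMMA 4.3.** *Let $\rho$ and $\beta$ be as in Lemma 3.2. For all $k\ge1$ and $0<\delta<\infty$, the polynomials of Algorithm 1 satisfy*

$$\max\{\|R\|_\Omega,\delta\|u\|_\Omega\}\le C\big(k^{3/2}\rho^k\delta^{1-\beta/2}+q^{k^2}\big),$$

*with $C$ independent of $k$ and $\delta$.*

*Proof.* Put

$$v=\widehat u,\qquad c=H(z^k-v),\qquad y=Hc,\qquad\phi^2=\|c\|^2+\delta^2\|v\|^2.$$

Comparison with $u=1$ shows that $\phi\le\delta$. We may assume $\phi>0$. The normal equations are

$$\langle y,\widehat p\rangle=\delta^2\langle v,\widehat p\rangle\qquad\text{for all real }p\in\mathcal P_k. \tag{4.2}$$

Taking $p=u$ gives

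$$\phi^2=\langle y,z^k-v\rangle+\langle y,v\rangle=y_k\le T:=\Big(\sum_{j\ge k}y_j^2\Big)^{1/2}. \tag{4.3}$$

Next take $p=F_l$ with $1\le l\le k$. By (3.2), $\widehat{F_l}$ has norm at most 2 and differs from $z^{k-l}$ only in coefficients with index above $k$. Thus (4.2) implies $|y_{k-l}|\le2\delta\phi+2T$, and so

$$\|y\|\le3\sqrt k\,(\delta\phi+T). \tag{4.4}$$

Write $\|y\|=\xi\delta\phi$. Since $\langle Hc,c\rangle\le\|y\|\phi$, Lemma 3.2 gives

$$T\le\vartheta\,\xi^{1-\beta/2}\delta\phi\le\vartheta(1+\xi)\delta\phi,\qquad\vartheta:=C\rho^k\delta^{-\beta/2}.$$

If $6\sqrt k\,\vartheta\le1$, then (4.4) yields $\xi\le3\sqrt k+(1+\xi)/2$, whence $1+\xi\le8\sqrt k$. By (4.3),

$$\phi\le8\sqrt k\,\vartheta\delta.$$

If $6\sqrt k\,\vartheta>1$, the same bound follows from $\phi\le\delta$.

It remains to pass to maximum norms. By (3.3), $\delta\|u\|_\Omega\le2\sqrt{k+1}\,\phi$. By Lemma 3.1, $R=\sum_jc_jF_{k+1+j}$. Since $\|v\|\le1$, we have $|c_j|\le Cq^j$. Splitting the series at $j=k^2$ gives $\|R\|_\Omega\le2k\phi+Cq^{k^2}$. □

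**LEMMA 4.4.** *If $0<a<a_*$, then $\liminf_{k\to\infty}E_k(e^{-ak})^{1/k}\ge e^{-\Gamma(a)}$.*

*Proof.* Suppose otherwise, and write $\gamma=\gamma(a)$. For some $\sigma>0$ and infinitely many $k$ there are $u,w\in\mathcal P_k$ with

$$\|R\|_\Omega\le\varepsilon:=e^{-k(a+\gamma+\sigma)},\qquad\|u\|_\Omega\le\eta:=e^{-k(\gamma+\sigma)}.$$

We restrict attention to these $k$. We shall show that $D:=1-u$ is small near the end of the cut and nearly constant between the cut and $\Omega$, although it is close to one on $\Omega$.

Put $v=\widehat u$, $d=\widehat D=z^k-v$ and $X^2=\int|d|^2d\nu$. Lemma 3.1 gives $\|Hd\|\le\varepsilon$. Let $\rho$ be the maximizer in Lemma 4.2, so that $\rho=e^{-\gamma-ah(\rho)/2}$. By Lemma 3.2,

$$X^2=(Hd)_k-\langle Hd,v\rangle\le C\rho^kX^\beta\varepsilon^{1-\beta}+\varepsilon\eta .$$

With $X=\xi e^{-k(\gamma+a/2)}$, this reads

$$\xi^2\le C\xi^\beta\exp\Big(k\Big[\frac a2\big(\beta-h(\rho)\big)-(1-\beta)\sigma\Big]\Big)+e^{-2\sigma k}.$$

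Choose $\beta$ so close to $h(\rho)<1$ that the square bracket is negative. Then $\xi$ decays geometrically. Hence there is $\sigma_1\in(0,\sigma]$ such that, for large $k$,

$$X\le e^{-k(\gamma+a/2+\sigma_1)},\qquad\eta\le e^{-k(\gamma+\sigma_1)}. \tag{4.5}$$

Take $J=[q_1,q_2]\subset(0,q)$ and $q<r<1$, and let $\tilde h$ be the harmonic measure of $J$ in $\{|z|<r\}$. By the maximum principle,

$$h-\tilde h\le\max\Big\{\max_{|z|=r}h,\ \max_{[0,q]}(1-\tilde h)\Big\}\qquad\text{on }|z|\le r.$$

Both terms tend to zero as $q_1\to0$, $q_2\to q$ and $r\to1$. For the second, note that $1-\tilde h$ is bounded by a constant times the Green function of $\mathbb C\setminus J$ with pole at infinity, which tends to zero uniformly on $[0,q]$. By Lemma 4.2 we can therefore fix $J$ and $r$ such that

$$\log\frac1r\le\frac{\sigma_1}2,\qquad\log\frac1t-\frac a2\tilde h(t)\le\gamma+\frac{\sigma_1}2\quad(q_2\le t\le r). \tag{4.6}$$

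Consider the function

$$G(z):=z^{k+1}(D\circ\psi)'(z)=kv(z)-zv'(z),$$

which is analytic in $\mathbb D$. On $|z|=r$, Cauchy's estimate gives $|G|\le Ck\eta$.

To estimate $G$ on $J$, cover $J$ by subintervals of length $1/k$. On each of them $t^k$ varies by a bounded factor, $\psi'$ is bounded above and below, and $\nu$ dominates a fixed multiple of Lebesgue measure. On a real interval of length $\ell$, the inequalities of Nikolskii and Markov state that

$$\max|D|\le(k+1)\ell^{-1/2}\|D\|_{L^2},\qquad\max|D'|\le2k^2\ell^{-1}\max|D|.$$

Applied on the images of the subintervals under $\psi$, they give $|d|+|G|\le Ck^5X$ on $J$.

The two-constants theorem, together with (4.5) and (4.6), now yields

$$|(D\circ\psi)'(t)|\le Ck^5t^{-k}X^{\tilde h(t)}\eta^{1-\tilde h(t)}\le Ck^5e^{-k\sigma_1/2},\qquad q_2\le t\le r.$$

The same bound holds for $|D(\psi(q_2))|=q_2^{-k}|d(q_2)|$, because $\tilde h(q_2)=1$. Integration from $q_2$ to $r$ shows that $D(\psi(r))\to0$. However,

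$$|1-D(\psi(r))|=r^{-k}|v(r)|\le r^{-k}\eta\to0,$$

a contradiction. □

*Proof of Theorem 4.1.* By Theorem 2.1 we may replace $\mathcal E_k$ by $E_k$. In Lemma 4.3, take $k$-th roots, let $k\to\infty$, let $\beta\downarrow h(\rho)$, and optimize over $\rho$. By Lemma 4.2, the convergence factor of Algorithm 1 is at most $e^{-\Gamma(a)}$.

For $\delta_k=e^{-ak}$ and $0<a<a_*$, the lower bound is Lemma 4.4. It extends to $a=0$ by the monotonicity of $E_k(\delta)$. It extends to $a\ge a_*$ by the monotonicity of $E_k(\delta)/\delta$, since $\gamma(a')\to0$ as $a'\uparrow a_*$. Monotonicity and the continuity of $\Gamma$ then cover general sequences $\delta_k$. □

**COROLLARY 4.5.** *Under the assumptions of Theorem 4.1, let $0\le\theta<1$, and let $a_\theta\in[0,a_*)$ be the unique solution of $a=\theta\,\Gamma(a)$. Then*

$$\operatorname{cost}(\theta)=\frac{\Gamma(0)}{\Gamma(a_\theta)},\qquad\max\Big\{1-\theta,\frac1\pi\Big\}\le\operatorname{cost}(\theta)\le1-\frac\theta2 .$$

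*Proof.* On $[0,a_*]$ the function $\gamma$ decreases to zero, so $a/\Gamma(a)$ increases strictly from 0 to 1. This defines $a_\theta$.

For $k\sim c\log(1/\varepsilon)$, Theorem 4.1 gives $\mathcal E_k(\varepsilon^\theta)=\varepsilon^{\theta+c\gamma(\theta/c)+o(1)}$. The exponent is nondecreasing in $c$, strictly so where it exceeds $\theta$, and equals one at $c=1/\Gamma(a_\theta)$. Thus

$$N(\varepsilon^\theta,\varepsilon)\sim\frac{\log(1/\varepsilon)}{\Gamma(a_\theta)}.$$

Lemma 3.1 with $D=1$ gives $E_k(1)\le E_k(\infty)\le Cq^k$. Hence $N(\infty,\varepsilon)\sim\log(1/\varepsilon)/\Gamma(0)$, which proves the formula.

The bounds $1-\theta$ and $1-\theta/2$ follow from $a/2\le\Gamma(a)-\Gamma(0)\le a$. Finally, $\operatorname{cost}(\theta)\ge\Gamma(0)/a_*$, and this is half the mean of $x$ under the normalized measure $m$. That measure has an increasing density relative to the arcsine distribution on $[0,1]$, whose mean is $2/\pi$. Its mean is therefore at least $2/\pi$. □

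As $\kappa\to\infty$ the integrals become elementary. With $a_\theta/a_*=\cos\varphi$, the limiting cost curve is

$$\operatorname{cost}=\frac1{\sin\varphi+(\pi-\varphi)\cos\varphi},\qquad\theta=\frac{\pi\cos\varphi}{\sin\varphi+(\pi-\varphi)\cos\varphi},\qquad0<\varphi\le\frac\pi2 .$$

Its values at $\theta=0.5$ and $\theta=0.9$ are approximately $0.73$ and $0.46$.

Some lower bound on $\mu$ is necessary, as $f(\lambda)=1/\lambda$ shows. Here the choice $u=F_k/F_k(0)$ permits $R=0$. Conversely, $u+\lambda R=1-\lambda w$ is a polynomial of degree at most $k+1$ with value one at the origin, so its norm on $\Omega$ is at least $q^{k+1}$. Hence $E_k(\delta)$ is comparable to $\delta q^k$ for $\delta\le1$ and large $k$, and $\operatorname{cost}(\theta)=1-\theta$.

## 5. The exponential function.

We return to an arbitrary compact convex set $\Omega$ with more than one point.

**THEOREM 5.1.** *Let $f(\lambda)=\exp(\tau\lambda)$ with fixed $\tau\in\mathbb C\setminus\{0\}$. There are $C$ and $k_0$, depending only on $\tau\Omega$, such that*

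$$C^{-k}\le\frac{\mathcal E_k(\delta)}{\min\{\delta,\sqrt\delta/k!\}}\le C^k\qquad\text{for all }k\ge k_0,\ 0<\delta\le1 .$$

*In particular, $\operatorname{cost}(\theta)=1-\theta/2$ for $0\le\theta<1$.*

*Proof.* Replacing $\Omega$ by $\tau\Omega$, we take $\tau=1$. Write $X\lesssim Y$ if $X\le C^kY$ with $C$ depending only on $\Omega$. We use three facts.

- For $0\le j\le4k$, we have $k^j\lesssim j!\lesssim k^j$.
- The coefficients of any $p\in\mathcal P_{4k}$ are $\lesssim\|p\|_\Omega$, by the Bernstein–Walsh inequality and Cauchy's estimate.
- If $p\in\mathcal P_l$, $l\le k$, is bounded by one at $l+1$ distinct integers in $[0,2k]$, then Lagrange's formula gives

$$|p(n)|\le\sum_{i=0}^l\frac{(n+2k)^l}{i!\,(l-i)!}\le2^ke^{n+2k},\qquad n\ge0. \tag{5.1}$$

With $D=1-u$, Leibniz's rule gives

$$D(\lambda)e^\lambda=\sum_{n\ge0}P(n)\frac{\lambda^n}{n!},\qquad P(n):=\sum_{l=0}^k\binom nlD^{(l)}(0).$$

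The map $D\mapsto P$ is a linear bijection of $\mathcal P_k$ which fixes the constant 1. We first prove that

$$k^{-k-r}\lesssim E_k(k^{-2r})\lesssim k^{-k-r},\qquad r=0,1,\dots,k. \tag{5.2}$$

For the upper bound, choose $P$ equal to one at $0,\dots,k-r$ and zero at $k+1,\dots,k+r$. Let $w$ be the Taylor polynomial of $De^\lambda$ of degree $k$. Then

$$u(\lambda)e^\lambda=\sum_{n>k-r}(1-P(n))\frac{\lambda^n}{n!},\qquad R(\lambda)=\sum_{n>k+r}P(n)\frac{\lambda^n}{n!}.$$

By (5.1), $\|u\|_\Omega\lesssim k^{r-k}$ and $\|R\|_\Omega\lesssim k^{-k-r}$.

For the lower bound, write $E_k(k^{-2r})=\eta k^{-k-r}$, where we may assume $\eta\le1$, and take optimal $u,w$. Then $\|u\|_\Omega\le\eta k^{r-k}\le1$. It follows that $|u^{(l)}(0)|\lesssim\eta$ for $l\le k-r$, and hence

$$|1-P(n)|\lesssim\eta,\qquad0\le n\le k-r. \tag{5.3}$$

For $n>k$, the $n$-th Taylor coefficient of $R$ is $P(n)/n!$. It is $\lesssim1/(n-k)!$, since the coefficients of $D$ are $\lesssim1$. The Taylor polynomial of $R$ of degree $4k$ therefore has norm $\lesssim\eta k^{-k-r}+k^{-3k}$ on $\Omega$. Estimating its coefficients gives

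$$|P(n)|\lesssim\eta+k^{-k},\qquad k+1\le n\le k+r+1. \tag{5.4}$$

The polynomial $P(n+1)-P(n)$ has degree at most $k-1$. By (5.3) and (5.4), it is $\lesssim\eta+k^{-k}$ at the $k$ integers $0,\dots,k-r-1,k+1,\dots,k+r$. By (5.1) the same is true at $0,\dots,k$. Summing these differences and using (5.3) and (5.4) again, we obtain

$$1\le|1-P(0)|+|P(0)-P(k+1)|+|P(k+1)|\lesssim\eta+k^{-k}.$$

For large $k$ this implies $1\lesssim\eta$, which proves (5.2).

The monotonicity of $E_k(\delta)$ extends the asserted estimate to all $\delta\in[k^{-2k},1]$. For smaller $\delta$, use $E_k(\delta)\le\delta$ and the monotonicity of $E_k(\delta)/\delta$. Theorem 2.1 transfers the estimate to $\mathcal E_k$.

Finally, let $k\sim c\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Then

$$\mathcal E_k(\varepsilon^\theta)=\varepsilon^{\max\{\theta,\,c+\theta/2\}+o(1)}.$$

Also $\mathcal E_k(\infty)=\varepsilon^{c+o(1)}$, because $E_k(1)\le E_k(\infty)\lesssim1/k!$. The two exponents reach one at $c=1-\theta/2$ and $c=1$, respectively. □

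If the tolerance is fixed and the frequency grows, even this saving disappears. The Chebyshev expansion of $\exp(i\tau\lambda)$ on $[-1,1]$ reaches any fixed accuracy with $(1+o(1))\tau$ products as $\tau\to\infty$; see [16]. Halving the error of a guess takes as many.

**THEOREM 5.2.** *Let $\Omega=[-1,1]$, $f(\lambda)=\exp(i\tau\lambda)$ with $\tau>0$, and $0<\delta\le1/2$. Then $N(\delta,\delta/2)\ge\tau-7\tau^{1/3}$.*

*Proof.* Let $\mathcal E_k(\delta)\le\delta/2$, and assume $B:=\tau-k>0$. By Theorem 2.1 there are $u,w$ with $\|u\|_\Omega\le1/2$ and $\|R\|_\Omega\le1/4$. Then $|w(\lambda)e^{-i\tau\lambda}-1|\le3/4$ on $\Omega$, and so, for real $x$,

$$|w(\sin x)e^{-i\tau x}-1|\le\tfrac34+\min\{2,\tau|x|^3/6\}.$$

The Fejér kernel $K(x)=(1-\cos Bx)/(\pi Bx^2)$ is nonnegative with integral one, and its Fourier transform vanishes outside $(-B,B)$. All frequencies of $w(\sin x)e^{-i\tau x}$ are at most $-B$, so its integral against $K$ is zero. Therefore

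$$\frac14\le\int_{\mathbb R}\min\Big\{2,\frac{\tau|x|^3}6\Big\}\frac{2\,dx}{\pi Bx^2}=\frac{12}{\pi B}\Big(\frac\tau{12}\Big)^{1/3},$$

which gives $B\le7\tau^{1/3}$. □

## 6. Conclusion.

In the worst-case model considered here, the ability of steepest descent to correct an arbitrary iterate at bounded cost extends to rational functions and no further. For other functions a guess can still be worth a definite part of the work. If it has a fraction $\theta<1$ of the required digits, it asymptotically saves the fraction $\theta/2$ for the exponential with a fixed parameter. For the Markov functions of Section 3, the saving lies between $\theta/2$ and $\theta$, is given exactly by Corollary 4.5, and is realized by Algorithm 1.

We have not treated rounding errors, products with $A^H$ for non-Hermitian $A$, or the gains available for a particular spectrum. The geometric factor $C^k$ in Theorem 5.1 also remains to be determined.
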